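\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Minimum Age-of-Information for Computation-Intensive Messages over a Fast Exponential Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A computation-intensive message must be transmitted to an edge server and computed there before it is useful. Its average age-of-information is known under zero-wait generation with packet replacement. In this paper, we determine how far any causal non-preemptive policy can reduce this age when the channel is fast. Transmission times are exponential with rate $\lambda\to\infty$. The computing time $S$ has a fixed distribution with finite variance and a density of finite weighted variation. We prove matching lower and upper bounds showing that the minimum average age is $E[S]+\beta+c_1\lambda^{-1}+c_2\lambda^{-4/3}+O(\lambda^{-3/2})$. Here $E[S]+\beta$ is the known optimum of the server alone, $c_1$ is an explicit integral, and $c_2$ is expressed through a zero of the derivative of the Airy function. For exponential computing times, the coefficient of $\lambda^{-1}$ falls from $2$ under zero-wait with replacement to $c_1\approx0.48$. If the replacement server is kept, no generation policy can bring this coefficient below $1$.
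\end{abstract}

\section{Introduction}
Age-of-information measures how long ago the newest update known to a destination was generated \cite{kaul}. When an update is an image or a video segment, it passes through a channel and then through an edge server, and both stages add to its age. Gong, Kuang, Chen and Ma \cite{gong} analyzed this system with exponential transmission and computing times of rates $\lambda$ and $\mu$. Their source sends a packet whenever the channel is free (\emph{zero-wait}), and their server keeps only the newest waiting packet (\emph{replacement}). With $\rho=\lambda/\mu$, they obtained the average age
\begin{align}
\frac1\mu\left(2+\frac2\rho+\frac{1+3\rho}{(1+\rho)^2}-\frac{\rho^3}{(1+\rho)^4}-\frac{2(1+\rho)}{1+\rho+\rho^2}\right)
=\frac1\mu\left(2+\frac2\rho+O(\rho^{-2})\right). \label{eq:gong}
\end{align}
They found replacement most useful when the channel is about as fast as the server or faster, and proposed looking for better generation policies. This work finds the limit of such improvements for a fast channel.

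For a single non-preemptive server, the optimal generation policy waits until the age reaches a threshold \cite{yates,sun}. This gives $1.901\ldots/\mu$ for exponential service. Packet replacement was analyzed in \cite{costa}, and waiting at the server in \cite{zou1}. Rules that give up on stale or slow updates appear in \cite{ozel,arafa}. For two stages, several fixed queue disciplines were evaluated in \cite{zou2}. For exogenous arrivals, serving the newest packet is within an additive gap of the optimum under new-better-than-used service \cite{bedewy}, but that bound on the gap is of the order of the service times. The closest work is by Zhu and Gong. In \cite{zhu1}, they optimize the \emph{long wait} policy, which keeps one packet in the system, and propose heuristics that overlap the stages. In \cite{zhu2}, they minimize the peak age. In both papers the server starts whenever it has a packet. To our knowledge, the dependence of the minimum average age on a fast channel has not been determined, even to first order.

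We obtain the terms of order $\lambda^{-1}$ and $\lambda^{-4/3}$ in the minimum over all causal non-preemptive policies, for exponential transmission times and any computing time satisfying \eqref{eq:assume} below (Theorem~\ref{th:main}). The starting point is a feature of the analysis in \cite{gong}: computed packets do not have the same transmission time distribution as transmitted packets. A server that may reject packets can turn this bias to its advantage.

The fractional power has a simple explanation. A server that finishes early has a preferred time for its next start, and missing it by $\sigma$ costs order $\sigma^2$. A window of length $\sigma$ contains about $\lambda\sigma$ packets, the fastest of which has transmission time about $1/(\lambda^2\sigma)$. The two costs balance at order $\lambda^{-4/3}$, so only late completions contribute at order $\lambda^{-1}$. We also find the optimum when the source must remain zero-wait, and a lower bound when the server must remain a replacement queue (Theorem~\ref{th:restricted}).

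\section{System Model}
A source sends packets over a channel to an edge server. Each stage handles one packet at a time and cannot interrupt it. A packet is generated when its transmission starts. Transmission times are i.i.d.\ exponential with rate $\lambda$. Computing times are i.i.d.\ copies of a positive random variable $S$, independent of the transmission times. We assume that $S$ has a density $f$, extended by zero to negative arguments, with
\begin{align}
E[S^2]<\infty,\qquad \int_{[0,\infty)}(1+t)\,|\mathrm{d}f(t)|<\infty. \label{eq:assume}
\end{align}
Exponential, Erlang, uniform and log-normal distributions satisfy \eqref{eq:assume}. The law of $S$ is fixed and $\lambda$ is large. Constants $C$ and those in $O(\cdot)$ depend only on this law.

A \emph{policy} decides when to transmit, when to compute, and which received packet to compute. It may use the whole past of both stages and independent randomization, but it does not know a transmission or computing time in advance. Denote the class of all policies by $\Pi$. We also use two subclasses:
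\begin{itemize}
\item In $\Pi_{\rm z}$, the source is zero-wait and the server is arbitrary.
\item In $\Pi_{\rm r}$, the source is arbitrary and the server is a replacement queue. An arrival starts at once if the server is idle. Otherwise it overwrites a one-packet buffer, whose content starts when the server becomes free.
\end{itemize}
The policy of \cite{gong} belongs to both.

The age $\Delta(t)$ is $t$ minus the generation time of the newest packet whose computation has finished. The average age is
\begin{align*}
\bar\Delta=\limsup_{T\to\infty}\frac1T E\int_0^T\Delta(t)\dd t,
\end{align*}
and its infima over $\Pi,\Pi_{\rm z},\Pi_{\rm r}$ are $\Delta^*,\Delta^*_{\rm z},\Delta^*_{\rm r}$. Our lower bounds also hold with $\liminf$. We may assume that every computation uses the newest received packet, repeating it if necessary, since this substitution cannot increase the age.

Denote by $s_k$ the start of the $k$-th computation and by $S_k$ its duration. Let $G_k$ be the generation time of its packet, and put $A_k=s_k-G_k$. The interval $[s_k,s_{k+1})$ is the $k$-th \emph{cycle}, of length $L_k\ge S_k$. We take $s_0=G_0=G_{-1}=0$. During cycle $k$,
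\begin{align*}
\Delta(t)=t-G_k+(G_k-G_{k-1})\mathbf 1\{t<s_k+S_k\}.
\end{align*}
Let $N$ be the first index with $s_N\ge T$. As $S_k$ is independent of the history up to $s_k$, integration gives
\begin{align}
E\int_0^{s_N}\Delta(t)\dd t=E\sum_{k<N}\left(A_kL_k+\tfrac12L_k^2\right)+E[S]\,E[G_{N-1}]. \label{eq:area}
\end{align}

For $\theta\ge0$, define $\Psi(\theta)=\frac12E[((S-\theta)^+)^2]-\frac12\theta^2$. This function is strictly decreasing. Let $\beta>0$ be its zero, and put $m=E[\max\{S,\beta\}]$. Since $\Psi'(\beta)=-m$ and $\Psi''(\theta)=-\Pr(S<\theta)\ge-1$,
\begin{align}
\Psi(\theta)\ge-m(\theta-\beta)-\tfrac12(\theta-\beta)^2. \label{eq:Psi}
\end{align}
The \emph{timing cost} of cycle $k$ relative to a target length $\theta$ is
\begin{align}
\Gamma_k(\theta)=\tfrac12(L_k-\theta)^2-\tfrac12((S_k-\theta)^+)^2\ \ge\ \tfrac12(L_k-\max\{S_k,\theta\})^2. \label{eq:Gamma}
\end{align}
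It is infinite if the cycle never ends.

\emph{Remark 1:} With instantaneous transmission, the optimal rule is $L_k=\max\{S_k,\beta\}$, with average age $E[S]+\beta$ \cite{yates,sun}. Our subject is the excess over this known value.

\emph{Remark 2:} After an \emph{early} completion, $S_k\le\theta$, the timing cost is quadratic around the target. After a \emph{late} completion, $S_k>\theta$, waiting costs at least $S_k-\theta$ per unit time. The two cases produce the two terms of the excess.

\section{Calculation of Minimum Average Age}
We first reduce the lower bound to one cycle. We then find the costs of early and late completions and the best generation rule while the server is busy. Finally, we combine them.

\subsection{Reduction to One Cycle}
Put $\delta=\lambda^{-3/4}$ and $a_k=\min\{A_k,\delta\}$. Let $E_k$ denote expectation given the history up to $s_k$.

\begin{lemma}\label{le:cycle}
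Fix one of the classes $\Pi,\Pi_{\rm z},\Pi_{\rm r}$ and let $0\le\varepsilon\le\delta$. Suppose that, for every policy in the class, every $k$, every history and every $\theta$ with $|\theta-\beta|\le\delta$,
\begin{align}
E_k[ma_{k+1}+\Gamma_k(\theta)]\ge m\varepsilon+\tfrac12\delta^2. \label{eq:hyp}
\end{align}
Then every policy in the class has $\bar\Delta\ge E[S]+\beta+\varepsilon$.
\end{lemma}

\begin{proof}
Fix a policy and a horizon $T$, and put $\gamma=\beta+\varepsilon$. After time $T$, switch to the policy of \cite{gong}. This preserves the class and the age on $[0,T]$.

Take $\theta=\gamma-a_k$, so that $|\theta-\beta|\le\delta$. By \eqref{eq:Psi} and \eqref{eq:hyp},
\begin{align*}
E_k\left[A_kL_k+\tfrac12L_k^2-\gamma L_k\right]\ge E_k\left[\tfrac12L_k^2-\theta L_k\right]
=E_k[\Gamma_k(\theta)]+\Psi(\theta)\ge m\,E_k[a_k-a_{k+1}].
\end{align*}
The event $\{k<N\}$ is known at $s_k$, and $E[N]=O(T)$ because $L_k\ge S_k$. Summing and using \eqref{eq:area}, we obtain
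\begin{align}
E\int_0^{s_N}\Delta(t)\dd t\ge\gamma T-m\delta+E[S]\,E[G_{N-1}]. \label{eq:sum}
\end{align}

It remains to bound the end effects. We may assume $E\int_0^T\Delta\le(E[S]+\gamma)T$, since otherwise there is nothing to prove for this $T$. The age grows at most at unit rate, so $\Delta(T)^2\le2\int_0^T\Delta$ and $E[\Delta(T)^2]=O(T)$. In particular, $E[G_{N-1}]\ge T-E[\Delta(T)]=T-o(T)$.

The overshoot $R=s_N-T$ is at most $\max_{k<N}S_k$ plus one exponential time. For every $M$, Wald's identity gives $E[\max_{k<N}S_k^2]\le M^2+E[N]E[S^2;S>M]$. Hence $E[R^2]=o(T)$. By Cauchy--Schwarz, the expected area on $[T,s_N]$ is at most $E[\Delta(T)R+R^2/2]=o(T)$. Dividing \eqref{eq:sum} by $T$ completes the proof.
\end{proof}

\subsection{Cost of Early Completion}
After an early completion, the server chooses among a stream of offers with a quadratic time penalty. Describing the value of such a stream by a differential equation goes back to Karlin \cite{karlin} and Elfving \cite{elfving}. Here the source controls the stream and the server may return to a stored offer, so we verify the value directly. The lower bound replaces the gain from the chosen offer by the sum of all gains above a threshold, as in \cite{samuel}.

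Let $\Ai$ be the Airy function and $\alpha=-1.01879\ldots$ the largest zero of $\Ai'$. We use the following facts \cite[Ch.~9]{dlmf}: $\Ai''(y)=y\Ai(y)$, $\Ai>0$ on $[\alpha,\infty)$, and $\Ai'(y)/\Ai(y)\sim-\sqrt y$ as $y\to\infty$. Define
\begin{align}
t_0=2^{1/3}\alpha,\qquad \kappa=\tfrac12t_0^2=0.8238\ldots,\qquad
w(t)=-2^{2/3}\frac{\Ai'(2^{-1/3}t)}{\Ai(2^{-1/3}t)}\quad(t\ge t_0), \label{eq:kappa}
\end{align}
and $w(t)=0$ for $t<t_0$. The derivative of $\Ai'(y)^2-y\Ai(y)^2$ is $-\Ai(y)^2$. Thus, for $t>t_0$ and $y=2^{-1/3}t$,
\begin{align}
w'(t)=\tfrac12w(t)^2-t=\frac{2^{1/3}}{\Ai(y)^2}\int_y^\infty\Ai(x)^2\dd x>0. \label{eq:riccati}
\end{align}
As $t\to\infty$, we have $w\sim\sqrt{2t}$ and, by l'H\^opital's rule, $w'\sim1/\sqrt{2t}$. So $w'$ and $ww'$ are bounded.

Set $\sigma=(m/\lambda^2)^{1/3}$ and
\begin{align*}
q(t)=\sigma^2w(t/\sigma),\qquad
V(t)=\begin{cases}\kappa\sigma^2,&t\le\sigma t_0,\\ \frac12t^2+q(t),&t\ge\sigma t_0.\end{cases}
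\end{align*}
Then $V$ is continuously differentiable, and \eqref{eq:riccati} gives
\begin{align}
V(t)\le\tfrac12t^2+q(t),\qquad V'=\frac{\lambda^2q^2}{2m},\qquad 0\le V''\le C,\qquad 0\le q'\le C\sigma, \label{eq:V}
\end{align}
the last two away from $\sigma t_0$. Consequently $V'(t)\le C(|t|+\sigma)$ and $V(t)\le C(t^2+\sigma^2)$.

\begin{lemma}\label{le:early}
Measure time from the target, and start the channel in any state at a time no later than $\sigma t_0$. Let the server start at a stopping time $\tau$, with a received packet of age $A$.

(a) For every generation rule and every $\tau$,
\begin{align*}
E\left[m\min\{A,\delta\}+\tfrac12\tau^2\right]\ge\kappa\sigma^2-O(\lambda^{-5/3}).
\end{align*}

(b) Let the source be zero-wait from time $\sigma t_0$. Let the server start, on arrival, the first packet whose generation time $g$ and transmission time $X$ satisfy $mX\le q(g)$. Then $E[mA+\frac12\tau^2]\le\kappa\sigma^2+O(\lambda^{-5/3})$.
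\end{lemma}

\begin{proof}
Let $g_i$ and $X_i$, $i\ge1$, be the generation and transmission times of the packets generated from time $\sigma t_0$ on.

(a) We may assume $E[\tau^2]\le2\kappa\sigma^2$. Then $E[V(\tau)]=O(\sigma^2)$ and $E[V'(\tau)]=O(\sigma)$. Put $m'=m-\sup q'=m-O(\sigma)$. On every sample path,
\begin{align}
q(\tau)-m\min\{A,\delta\}\le\frac{V'(\tau)}\lambda+\sum_{i:\,g_i<\tau}(q(g_i)-m'X_i)^+. \label{eq:path}
\end{align}
Indeed, if $A>\delta$, the left side is at most $q(\tau)^2/(4m\delta)=V'(\tau)/(2\lambda^2\delta)\le V'(\tau)/\lambda$. If $A\le\delta$, it is at most $q(\tau-A)-m'A$. This is nonpositive if the chosen packet was generated before $\sigma t_0$. Otherwise it is at most that packet's term in the sum, because $A$ is at least its transmission time.

The time $X_i$ is independent of $g_i$ and of the event $\{g_i<\tau\}$. Its density is at most $\lambda$, so, given the history up to $g_i$,
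\begin{align*}
E[(q(g_i)-m'X_i)^+]\le\frac{\lambda q(g_i)^2}{2m'}=\frac m{m'}E[V'(g_i)X_i]\le\frac m{m'}E[V(g_i+X_i)-V(g_i)].
\end{align*}
The intervals $(g_i,g_i+X_i)$ with $g_i<\tau$ are disjoint. They end by $\tau+X'$, where $X'$ is the residual transmission time at $\tau$, which is conditionally exponential or zero. Since $V$ is nondecreasing, the sum in \eqref{eq:path} has expectation at most
\begin{align*}
\frac m{m'}\left(E[V(\tau+X')]-\kappa\sigma^2\right)=E[V(\tau)]-\kappa\sigma^2+O(\sigma/\lambda+\lambda^{-2}+\sigma^3).
\end{align*}
Now combine \eqref{eq:path} with $\frac12\tau^2\ge V(\tau)-q(\tau)$. The terms $E[V(\tau)]$ cancel, and all errors are $O(\lambda^{-5/3})$.

(b) Let $I$ be the accepted index and $y_i=\lambda q(g_i)/m$. Packet $i$, if reached, is rejected with conditional probability $e^{-y_i}$. The expected number of $g_i$ in $[\sigma t_0,0)$ is at most $1+\lambda\sigma|t_0|$. Once $g_i\ge0$, the acceptance probability is at least a positive constant times $\lambda^{-1/3}$, since $w(0)>0$. Thus $E[I]=O(\lambda^{1/3})$.

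The delay $g_1-\sigma t_0$ is exponential or zero, so $E[V(g_1)]=\kappa\sigma^2+O(\lambda^{-2})$. Wald's identity also gives $E|g_I|=O(\sigma)$. Given the history up to $g_i$,
\begin{align*}
E[(q(g_i)-mX_i)^+]=\frac m\lambda\int_0^{y_i}(y_i-x)e^{-x}\dd x\ge e^{-y_i}\frac{V'(g_i)}\lambda.
\end{align*}
Among $i\le I$, only $i=I$ has a nonzero positive part. Summing yields
\begin{align*}
E[q(g_I)-mX_I]\ge\frac1\lambda E\sum_{i<I}V'(g_i).
\end{align*}
On the other hand, $V(g_I)-V(g_1)\le\sum_{i\le I}(V'(g_i)X_i+CX_i^2)$, so
\begin{align*}
E[V(g_I)]\le\kappa\sigma^2+\frac1\lambda E\sum_{i\le I}V'(g_i)+O(\lambda^{-5/3}).
\end{align*}
Subtract the two bounds and use $E[V'(g_I)]=O(\sigma)$. This gives $E[\frac12g_I^2+mX_I]\le\kappa\sigma^2+O(\lambda^{-5/3})$.

Finally, $A=X_I$ and $\tau=g_I+X_I$. Given $g_I$, the time $X_I$ is an exponential variable conditioned to lie below a threshold. Hence $E[|g_I|X_I+X_I^2]=O(\lambda^{-5/3})$, and (b) follows.
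\end{proof}

\subsection{Cost of Late Completion}
In this subsection and the next, time is measured in units of $1/\lambda$. Let $\xi,\xi'$ be independent exponential variables of mean one. Denote by $b$ the age of the newest received packet, and by $x$ the elapsed time of the current transmission, with $x=0$ if the channel is idle. We allow $b=\infty$ and $x=\infty$ to represent packets that are to be ignored.

For a waiting price $p\ge0$, let $v=v(p)\ge0$ solve $v-1+e^{-v}=p$, and define
\begin{align}
u_p(x)=p+E[\min\{x+\xi,v\}],\qquad \psi_p(b,x)=\min\{b,u_p(x)\}. \label{eq:psi}
\end{align}
We have $p\le v\le p+1$, $v^2\ge2p$, $u_p(0)=v$ and $0\le\psi_p\le2p+1$. Also, $\psi_p$ is nondecreasing in $p$.

\begin{lemma}\label{le:late}
Let $p>0$, and suppose that the server is free at time $0$ in state $(b,x)$.

(a) If $D\ge2p+1$, every generation rule and every finite stopping time $\tau$ satisfy $E[\min\{b(\tau),D\}+p\tau]\ge\psi_p(b,x)$.

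(b) Start at once if $b\le u_p(x)$. Otherwise use zero-wait generation, and start the first arrival whose total transmission time is at most $v$. Then $E[b(\tau)+p\tau]=\psi_p(b,x)$ and $E[\tau^2]\le C(1+1/p)$.
\end{lemma}

\begin{proof}
(a) We show that $\psi_p(b(t),x(t))+pt$ is a submartingale. It increases while the channel is idle, and does not jump when a transmission starts. While the channel is busy, a delivery occurs at rate one and resets $\psi_p$ to $\min\{x,v\}$. From \eqref{eq:psi},
\begin{align*}
u_p'(x)=u_p(x)-p-\min\{x,v\}\in[0,1).
\end{align*}
If $b>u_p(x)$, the drift is therefore $u_p'(x)+p+\min\{x,v\}-u_p(x)=0$. If $b<u_p(x)$, it is $1+p+\min\{x,v\}-b\ge1-u_p'(x)>0$. The equality $b=u_p(x)$ holds at most once per transmission. Since $\psi_p$ is bounded and $\psi_p\le\min\{b,D\}$, optional stopping proves (a).

(b) Starting from a new transmission, the expected cost $c$ of the search satisfies $c=p+E[\xi;\xi\le v]+e^{-v}c$. Hence $c=v$. With elapsed time $x$, the cost is then $u_p(x)$, which proves the first claim.

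The number $J$ of deliveries in the search is at most one plus a geometric variable with success probability $1-e^{-v}$. Wald's second identity gives $E[(\tau-J)^2]=E[J]$. Thus $E[\tau^2]\le C(1-e^{-v})^{-2}\le C(1+1/v)^2$, and we use $v^2\ge2p$.
\end{proof}

\subsection{Generation While the Server Is Busy}
The source does not know when the computation will end, so it needs to keep the time average of $\psi_p$ small. A transmission refreshes the buffer, but it also blocks the channel for a search that may have to begin at any moment.

The \emph{threshold rule} $z$ transmits whenever the channel is idle and $b\ge z$. The \emph{silent rule} never transmits. Define
\begin{align}
r_p(z)&=\frac{\int_0^z\min\{t,v\}(1-e^{-t})\dd t+E[\psi_p(\max\{\xi,z\}+\xi',\xi')]}{z+e^{-z}}, \nonumber\\
\phi(p)&=\min\Big\{v(p),\ \min_{0\le z\le2}r_p(z)\Big\},\qquad \phi_{\rm z}(p)=r_p(0). \label{eq:phi}
\end{align}
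Both $\phi$ and $\phi_{\rm z}$ are nondecreasing and vanish only at $p=0$. Moreover, $\phi\le\phi_{\rm z}\le E[\xi+\xi']=2$. The next proof uses the renewal decomposition of \cite{yates,sun}, with a penalty that also depends on the packet in transmission.

\begin{lemma}\label{le:source}
The following hold for every $p\ge0$, every $\ell>0$ and every initial state.

(a) Every generation rule has $E\int_0^\ell\psi_p\dd t\ge\ell\phi(p)-C(1+p)$.

(b) The silent or threshold rule attaining the minimum in \eqref{eq:phi} has $E\int_0^\ell\psi_p\dd t\le\ell\phi(p)+C(1+p)$.

(c) Zero-wait generation has $|E\int_0^\ell\psi_p\dd t-\ell\phi_{\rm z}(p)|\le C(1+p)$.
\end{lemma}

\begin{proof}
The case $p=0$ is trivial. Put $Q(a)=E[\psi_p(a+\xi,\xi)]$. Suppose that a packet is delivered with age $y$, and the next one is sent when $b=a\ge y$. For a constant $c$, the expected integral of $\psi_p-c$ between the two deliveries is
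\begin{align*}
H_c(y,a)=\int_y^a(\min\{t,v\}-c)\dd t+Q(a)-c.
\end{align*}
Direct integration gives
\begin{align}
E[H_c(\xi,\max\{\xi,z\})]=(z+e^{-z})(r_p(z)-c). \label{eq:H}
\end{align}

(a) Take $c=\phi(p)\le\min\{v,2\}$. The function $u_p(x)-x$ equals $v-e^{-v}(e^x-1)$ for $x\le v$, and $p+v-x$ for $x\ge v$. Therefore
\begin{align*}
Q'(a)=\Pr(a+\xi<u_p(\xi))=\begin{cases}
1-e^{a-p-v},&0\le a\le p,\\
1-(1+(v-a)e^v)^{-1},&p\le a\le v,\\
0,&a\ge v.\end{cases}
\end{align*}
The first two pieces are concave, with the same value and slope at $a=p$. Thus $\partial_aH_c=\min\{a,v\}-c+Q'(a)$ is concave on $[0,v]$. It is nonnegative for all $a\ge c$. So there is $z\in[0,c]$ such that it is negative before $z$ and nonnegative after $z$. It follows that $H_c(y,a)\ge H_c(y,\max\{y,z\})$ for all $a\ge y$.

Let the source be zero-wait after time $\ell$. To each packet generated in $[0,\ell)$, assign the interval from its delivery to the next delivery. Its age on delivery is exponential and independent of the decision to generate it. By \eqref{eq:H} and $r_p(z)\ge c$, the integral of $\psi_p-c$ over all assigned intervals has nonnegative expectation.

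These intervals cover $[0,\ell]$ except for an initial part, which contains at most two transmissions and one idle period. They extend beyond $\ell$ by at most two transmissions. During transmissions $|\psi_p-c|\le2p+1$. The idle period contributes at least $-c^2/2\ge-2$, because $c\le v$. This proves (a).

(b), (c) For a threshold $z\le2$, take $c=r_p(z)\le2p+1$ and continue the same rule after $\ell$. The assigned intervals now contribute zero in expectation, by \eqref{eq:H}. Each idle period lasts at most $2$, so both ends contribute $O(1+p)$. This covers the optimal threshold, and also zero-wait, which is $z=0$. Under the silent rule, $\psi_p\le v$ once the initial transmission has ended.
\end{proof}

\subsection{Minimum Average Age-of-Information}
With $\kappa$ from \eqref{eq:kappa} and $\phi$ from \eqref{eq:phi}, define
\begin{align}
c_1=E\left[\phi\left(\frac{(S-\beta)^+}m\right)\right],\qquad c_2=\kappa\,m^{-1/3}\Pr(S<\beta). \label{eq:c}
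\end{align}
The equation $\Psi(\beta)=0$ forces $\Pr(S>\beta)>0$, so $c_1>0$.

\begin{theorem}\label{th:main}
Let transmission times be exponential with rate $\lambda$, and let $S$ satisfy \eqref{eq:assume}. As $\lambda\to\infty$, the infimum of the average age over all causal non-preemptive policies is
\begin{align}
\Delta^*=E[S]+\beta+\frac{c_1}\lambda+\frac{c_2}{\lambda^{4/3}}+O(\lambda^{-3/2}). \label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
Put $h=\lambda^{-1/2}$. For $|\theta-\beta|\le\delta$ and $n\ge0$, let $B_n=[\theta+nh,\theta+(n+1)h)$ and $p_n=nh/m$. Denote by $f_n^-$ and $f_n^+$ the infimum and supremum of $f$ on $B_n$. By \eqref{eq:assume}, $\sum_n(1+p_n)(f_n^+-f_n^-)=O(1)$. Also, shifting $f$ by $\eta$ changes it by $O(|\eta|)$ in $L^1$. Since $\phi$ is monotone and bounded by $2$, and $\delta\le h$, we obtain
\begin{align}
\sum_nhf_n^-\phi(p_n)\ge c_1-O(h),\qquad
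\sum_nhf_n^+\phi(p_{n+1})\le c_1+O(h),\qquad
\frac1\lambda\sum_nf_n^+(1+p_{n+1})=O(h). \label{eq:riemann}
\end{align}
The last estimate uses $1/(\lambda h)=h$.

\emph{Lower bound.} Fix a policy, a history up to $s_k$, and $\theta$. For each $t\le\theta$, condition on $S_k=t$ and apply Lemma~\ref{le:early}(a) with $\tau=L_k-\theta$. As $\Pr(S\le\theta)=\Pr(S<\beta)+O(\delta)$,
\begin{align}
E_k[ma_{k+1}+\Gamma_k(\theta);\,S_k\le\theta]\ge mc_2\lambda^{-4/3}-O(\lambda^{-5/3}). \label{eq:lb1}
\end{align}

For $S_k=t>\theta$, put $p=(t-\theta)/m$, $\tau=\lambda(L_k-t)$ and $D=\lambda\delta=\lambda^{1/4}$. Then
\begin{align}
ma_{k+1}+\Gamma_k(\theta)=\frac m\lambda\left(\min\{\lambda A_{k+1},D\}+p\tau\right)+\frac{\tau^2}{2\lambda^2}. \label{eq:scale}
\end{align}
Let $Z(t)$ be the scaled state $(b,x)$ at time $s_k+t$ when the policy is run with a computation that never ends. By causality and the independence of $S_k$, it has the law of the state at completion given $S_k=t$.

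Let $n^*$ be the largest $n$ with $2p_n+1\le D$. We apply Lemma~\ref{le:late}(a), and then Lemma~\ref{le:source}(a) on each block with $\ell=\lambda h$:
\begin{align}
E_k[ma_{k+1}+\Gamma_k(\theta);\,S_k>\theta]
&\ge\frac m\lambda\sum_{n<n^*}f_n^-\int_{B_n}E_k[\psi_{p_n}(Z(t))]\dd t\nonumber\\
&\ge\frac m\lambda\sum_{n<n^*}f_n^-\left(h\phi(p_n)-\frac{C(1+p_n)}\lambda\right)
\ge\frac{mc_1}\lambda-O(\lambda^{-3/2}). \label{eq:lb2}
\end{align}
The last step uses \eqref{eq:riemann}. The omitted blocks have probability $O(D^{-2})=O(h)$, because $E[S^2]<\infty$.

By \eqref{eq:lb1} and \eqref{eq:lb2}, condition \eqref{eq:hyp} holds with $\varepsilon=c_1/\lambda+c_2\lambda^{-4/3}-C\lambda^{-3/2}$. This lies in $[0,\delta]$ for large $\lambda$, and Lemma~\ref{le:cycle} gives the lower bound.

\emph{Upper bound.} Take $\theta=\beta$ and measure time from $s_k$. If the channel is idle at $s_k$, send a dummy packet. Treat every packet generated at or before $s_k$ as infinitely old, so that all cycles begin in the same state.

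While the computation continues, the source is otherwise silent until $\beta+h$. In block $B_n$, $n\ge1$, it uses the rule of Lemma~\ref{le:source}(b) for the price $p_{n+1}$. When the computation ends, there are three cases:
\begin{enumerate}
\item If $S_k\le\beta-h$, use Lemma~\ref{le:early}(b) with target $\beta$. This is feasible because $h\ge\sigma|t_0|$ for large $\lambda$.
\item If $|S_k-\beta|<h$, send a packet as soon as the channel is free, and compute it on arrival.
\item If $S_k\ge\beta+h$, use Lemma~\ref{le:late}(b) with $p=(S_k-\beta)/m$.
\end{enumerate}
The triples $(S_k,L_k,A_{k+1})$ are i.i.d. Write $(S,L,A)$ for one of them, and $\Gamma$ for its timing cost with target $\beta$.

Case 1 contributes at most $mc_2\lambda^{-4/3}+O(\lambda^{-5/3})$ to $E[mA+\Gamma]$. Case 2 has probability $O(h)$ and conditional cost $O(1/\lambda+h^2)$, so it contributes $O(\lambda^{-3/2})$. In case 3, use \eqref{eq:scale} without truncation. Its last term has expectation $O(\lambda^{-3/2})$ by Lemma~\ref{le:late}(b), since $p\ge h/m$. By Lemmas~\ref{le:late}(b) and \ref{le:source}(b), the remaining contribution is at most
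\begin{align*}
\frac m\lambda\sum_{n\ge1}f_n^+\left(h\phi(p_{n+1})+\frac{C(1+p_{n+1})}\lambda\right)\le\frac{mc_1}\lambda+O(\lambda^{-3/2}).
\end{align*}
Therefore
\begin{align}
E[A]+\frac{E[\Gamma]}m\le\frac{c_1}\lambda+\frac{c_2}{\lambda^{4/3}}+O(\lambda^{-3/2}). \label{eq:ub}
\end{align}

Under this policy, $L_k$ is independent of the history up to $s_k$. As $A_0=0$, Wald's identity gives $E\sum_{k<N}A_kL_k\le E[N]E[A]E[L]$ and $E\sum_{k<N}L_k^2=E[N]E[L^2]$. Also, $G_{N-1}\le T$ and $E[N]/T\to1/E[L]$. By \eqref{eq:area} and $\Psi(\beta)=0$,
\begin{align*}
\bar\Delta\le E[S]+E[A]+\frac{E[L^2]}{2E[L]}=E[S]+\beta+E[A]+\frac{E[\Gamma]}{E[L]}.
\end{align*}
Finally, \eqref{eq:Gamma} and \eqref{eq:ub} give $|E[L]-m|\le\sqrt{2E[\Gamma]}=O(\lambda^{-1/2})$. Replacing $E[L]$ by $m$ thus costs $O(\lambda^{-3/2})$, and \eqref{eq:ub} completes the proof.
\end{proof}

\subsection{Changing Only One Stage}
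We now keep either the source or the server of \cite{gong}. Put $c_{1,\rm z}=E[\phi_{\rm z}((S-\beta)^+/m)]$.

\begin{theorem}\label{th:restricted}
Under the assumptions of Theorem~\ref{th:main}, as $\lambda\to\infty$,
\begin{align}
\Delta^*_{\rm z}&=E[S]+\beta+\frac{c_{1,\rm z}}\lambda+\frac{c_2}{\lambda^{4/3}}+O(\lambda^{-3/2}), \label{eq:z}\\
\Delta^*_{\rm r}&\ge E[S]+\beta+\frac1\lambda-O(\lambda^{-3/2}). \label{eq:r}
\end{align}
Moreover,
\begin{align}
c_1\le c_{1,\rm z}\le2\Pr(S>\beta)\le\frac{4E[S]}{\sqrt{E[S^2]}}. \label{eq:coef}
\end{align}
The first inequality is strict if $\Pr(\beta<S<\beta+\eta)>0$ for every $\eta>0$.
\end{theorem}

\begin{proof}
For \eqref{eq:z}, repeat the proof of Theorem~\ref{th:main} with $\phi_{\rm z}$ in place of $\phi$, using Lemma~\ref{le:source}(c) in both directions. In the construction the source is now always zero-wait. All three cases permit this, because Lemmas~\ref{le:early}(b) and \ref{le:late}(b) use zero-wait generation and allow any initial channel state.

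For \eqref{eq:r}, represent the channel by a Poisson process of rate $\lambda$ whose points end the current transmission, if there is one. Condition on the history up to $s_k$ and on $S_k$. The buffer is empty at $s_k$. Let $\nu_0\ge s_k$ be the first time at which the channel is busy. We may assume that it is finite, since otherwise the cycle never ends.

Fix $y>0$ and put $\nu=\max\{\nu_0,s_k+S_k-y\}$. With probability $e^{-\lambda y}$, the interval $(\nu,\nu+y]$ contains no point. On this event there are two possibilities:
\begin{itemize}
\item A packet has arrived in $(s_k,\nu]$. Then $\nu=s_k+S_k-y$, and the packet buffered at $\nu$ is started at $\nu+y$.
\item No packet has arrived in $(s_k,\nu]$. Then the packet in the channel at $\nu_0$ arrives after $\nu+y$, finds the server idle, and is started.
\end{itemize}
In both cases $A_{k+1}\ge y$. Hence $E_k[a_{k+1}]\ge(1-e^{-\lambda\delta})/\lambda$. As $\Gamma_k\ge0$, Lemma~\ref{le:cycle} yields \eqref{eq:r}.

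The first two inequalities in \eqref{eq:coef} follow from $\phi\le\phi_{\rm z}\le2$ and $\phi_{\rm z}(0)=0$. Minkowski's inequality and $\Psi(\beta)=0$ give $\sqrt{E[S^2]}\le2\beta$, so Markov's inequality gives the third.

For strictness, let $p\downarrow0$. Then $p\sim v^2/2$ and $\Pr(\xi+\xi'<p+v)=O(v^2)$. Thus $\phi_{\rm z}(p)=E[u_p(\xi')]-O(v^3)=v+p-O(v^3)$. For all small $p>0$, this exceeds $v\ge\phi(p)$.
\end{proof}

By \eqref{eq:coef}, $c_1$ is arbitrarily small for sufficiently variable computing times. The first-order excess of the optimal policy is then a small fraction of one mean transmission time. With a replacement server it is at least a whole one.

\section{Numerical Comparison}
Let $S$ be exponential and normalize $\mu=1$, so that $\lambda=\rho$. Then $\beta^2=2e^{-\beta}$, which gives
\begin{align*}
\beta=0.9012\ldots,\qquad m=\beta+e^{-\beta}=1.3072\ldots,\qquad c_2=\kappa m^{-1/3}(1-e^{-\beta})=0.447\ldots.
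\end{align*}
Table~\ref{tab} compares the expansions. The optimal long wait policy \cite{zhu1} has age $E[S]+1/\lambda+\theta$, where $\theta^2=E[((S+X-\theta)^+)^2]$ and $X$ is a transmission time. Expanding this equation gives its first-order coefficient $2-\beta/m$.

\begin{table}[h]
\centering
\caption{Coefficients of the average age as $\rho\to\infty$, for exponential computing with $\mu=1$.}\label{tab}
\begin{tabular}{lccc}
\hline
Policy & $1$ & $\rho^{-1}$ & $\rho^{-4/3}$\\ \hline
Zero-wait with replacement \eqref{eq:gong} & $2$ & $2$ & $0$\\
Optimal long wait \cite{zhu1} & $1.901$ & $1.311$ & $0$\\
Lower bound for any source with replacement \eqref{eq:r} & $1.901$ & $1$ & $0$\\
Zero-wait with the best server \eqref{eq:z} & $1.901$ & $\approx0.50$ & $0.447$\\
Optimum over all policies \eqref{eq:main} & $1.901$ & $\approx0.48$ & $0.447$\\ \hline
\end{tabular}
\end{table}

The entries $0.48$ and $0.50$ are approximate quadratures of the defining integrals. The ordering of the rows does not rely on them, since Theorem~\ref{th:restricted} gives
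\begin{align*}
0<c_1<c_{1,\rm z}\le2e^{-\beta}<0.82<1.
\end{align*}
Thus, for all sufficiently large $\rho$,
\begin{align*}
\Delta^*<\Delta^*_{\rm z}<\Delta^*_{\rm r}.
\end{align*}
A zero-wait source with a selective server then beats every generation policy that keeps the replacement server, even one with complete feedback. The table compares asymptotic coefficients and does not bound the error at a given moderate $\rho$.

\section{Conclusion and Future Work}
We have determined the minimum average age of the non-preemptive transmission and computing system up to $O(\lambda^{-3/2})$, for a fast exponential channel and computing times satisfying \eqref{eq:assume}. Late completions contribute $c_1/\lambda$. Early completions contribute $c_2\lambda^{-4/3}$, because the server has time to select an unusually fresh packet. For exponential computing, this identifies the largest possible improvement over \eqref{eq:gong} to that precision, and shows that attaining it requires changing both the source and the server. The exact optimum at a fixed transmission rate and the corresponding expansion for non-exponential channels remain open.

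\end{document}
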